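\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\title{An Exact Characterization of Bayes-Optimal Learning Curves\\ in Cross-Modal Knowledge Distillation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross-modal knowledge distillation (KD) trains a student on one modality with supervision from a teacher that sees another. The Cross-modal Complementarity Hypothesis (CCH) of Xie, Xu and Sanguinetti predicts a benefit when the student representation is more informative about the teacher than about the label. We determine how large the benefit can be and how large it must be. We work under logarithmic loss, with a known student input distribution and arbitrary modalities of finite mutual information. For every Bayes-optimal student and Poisson sample sizes of any mean, performance after distillation is exactly the maximizer of a scalar objective. The objective combines the label-only learning curve with the two mutual informations of the CCH, evaluated along a nested family of representations. Conversely, every such family and every learning curve occur together in a large-sample limit. For finite alphabets, the resulting guarantee extends to any supervised algorithm and an unknown teacher, up to an arbitrarily small slack and with no claim of computational efficiency. We derive a sharp conditional form of the CCH. We also show that the original condition can hold for every informative representation while replacing labels by teacher outputs lowers the optimal score from over 99\% to under 28\% of its attainable value.
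\end{abstract}

\section{Introduction}

In knowledge distillation (KD), a student learns from the outputs of a teacher as well as from labels \citep{hinton}. In cross-modal KD, the teacher reads a modality that the student will not have at test time \citep{gupta}. Collecting that modality is often expensive, so one would like to know in advance what it will buy.

\citet{xie} proposed an answer in terms of the teacher representation $H_1$, the student representation $H_2$ and the label $Y$. Their Cross-modal Complementarity Hypothesis (CCH) asserts that distillation helps if
\begin{equation}\label{eq:cch}
I(H_1;H_2)>I(H_2;Y).
\end{equation}
They proved this for linear students, jointly Gaussian data and a small distillation weight, and observed it on several datasets. The general question remained open: what does mutual information determine about distillation when the data and the student are arbitrary?

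We answer this question for students that use their data optimally, under logarithmic loss and a known input distribution. Given the joint law of the modalities and the learning curve without a teacher, we describe all learning curves that are possible with a given number of teacher outputs. The teacher may be noisy, may miss part of the label, and may carry irrelevant information. Our contributions are:
\begin{itemize}
\item An exact variational formula for the performance of the distilled Bayes-optimal student (Theorem~\ref{thm:main}). It holds for every prior and architecture with finite mutual informations, at Poisson sample sizes of any mean.
\item A converse showing that the outcomes allowed by the formula all occur in a large-sample limit (Theorem~\ref{thm:converse}).
\item A prior-free version for finite alphabets (Theorem~\ref{thm:any}). Any supervised algorithm has a distilling counterpart, possibly inefficient, that approximately meets the worst-case value of the formula on all tasks and teachers at once.
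\item A sharp conditional version of the CCH (Corollary~\ref{cor:cch}) and two examples solved in closed form. One shows that \eqref{eq:cch} does not justify replacing labels by teacher outputs.
\end{itemize}

\section{Related work}

\subsection{Unimodal KD}
The usual training objective is
\begin{equation}\label{eq:kd}
\mathcal L=(1-\lambda)\,\mathcal L_{\rm label}+\lambda\,\mathcal L_{\rm teacher},\qquad \lambda\in[0,1].
\end{equation}
When both networks read the same input, its benefit has been explained as a trade of label variance for teacher bias \citep{menon}. We study the best use of the available supervision, so our upper bounds on performance apply to every objective that uses the same data.

\subsection{Cross-modal KD}

\paragraph{Modality gaps}
\citet{xue} argue that transfer is governed by the label-relevant features that the modalities share. Section~\ref{sec:shared} gives a sharp quantitative statement of this kind. \citet{jo} compute the exact gain for students that are linear in their training targets, under squared loss, and show that criteria which ignore the labels cannot decide its sign. Our students need not be linear.

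\paragraph{Theoretical foundations}
Cross-modal KD is a form of learning with privileged information \citep{vapnik,lopez}. \citet{bokov} assess such information by comparing PAC-Bayes certificates, whereas we characterize the optimal risk itself.

The closest general theory is the comparison of channels. If the teacher channel is \emph{less noisy} than the label channel, classical tensorization shows that teacher outputs can replace labels \citep{km,makur}. That order fails as soon as the teacher misses any label-relevant feature, and it does not use the shape of the learning curve. Entropy characterization \citep[Chapter~15]{ck} treats incomparable channels, but describes the total output entropies of two fixed channels. Here we need derivatives of entropies, at a continuum of sample sizes simultaneously.

Several of our tools are known. The link between cumulative risk and information is classical \citep{haussler}, and Poisson sample sizes make it differentiable \citep{kireeva,gorle}. Our cost function is the surplus description length of \citet{whitney}. The converse uses superposition coding \citep{cover}, in the form of a planted generalized random energy model \citep{derrida,merhav}. Such codes are extremal for related problems on the scalar Gaussian channel \citep{bustin}. Our formula resembles the replica and Hopf formulas for particular high-dimensional Gaussian models \citep{barbier,chen}, but the joint convexity used by \citet{chen} fails for general channels \citep{kireeva}. The new step is to mix students that reach the \emph{same performance} from different amounts of teacher supervision. This needs convexity only in the number of labels, and no limit.

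\section{The Cross-modal Variational Principle}\label{sec:main}

Let $X_2$ be the student input, and let $Z$ be a feature that carries all that $X_2$ says about $(H_1,Y)$. The student must learn how to compute $Z$. We fix the law $P$ of $(Z,H_1,Y)$ and assume
\[
0<I_Y:=I(Z;Y)<\infty,\qquad I_T:=I(Z;H_1)<\infty .
\]
All spaces are standard Borel.

A \emph{model over $P$} consists of a random parameter $\theta$, an input $X_2$ independent of $\theta$, and an encoder $\phi_\theta$ such that $Z=\phi_\theta(X_2)$ has the prescribed law. Given $(\theta,X_2)$, the pair $(H_1,Y)$ is drawn from $P(\cdot\mid Z)$. The encoder may be a linear map or a deep network. Its existence is no restriction, since one can take $Z=(\theta,X_2)$. Independence of $X_2$ and $\theta$ means that the input distribution is known. We exclude models with $I(X_2;Y)=I_Y$, in which there is nothing to learn.

The training set $D(a,b)$ contains $\mathrm{Poisson}(a)$ examples of $(X_2,Y)$ and $\mathrm{Poisson}(b)$ examples of $(X_2,H_1)$, all independent given $\theta$. On a fresh test example, define the \emph{score}
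\[
\sigma(a,b):=I\bigl(X_2,D(a,b);Y\bigr).
\]
For finite labels, this is the entropy $\Ent(Y)$ minus the test cross-entropy of the Bayes-optimal student. The number of labels needed for score $s$ is
\[
N_b(s):=\min\{a\ge0:\sigma(a,b)\ge s\},\qquad N:=N_0 .
\]
Thus $N$ is the inverse of the label-only learning curve.

Two protocols are covered. The \emph{split} protocol takes $(a,b)=((1-\lambda)n,\lambda n)$; at $\lambda=1$ it supplies the data used by \eqref{eq:kd}. In the \emph{paired} protocol, every example has both annotations. It is obtained by replacing $H_1$ with $(H_1,Y)$ throughout and taking $a=0$.

A \emph{representation} is a random variable $U$ that is conditionally independent of $(H_1,Y)$ given $Z$. We write $U\preceq U'$ if $U$ is a function of $U'$. A \emph{chain} $\gamma=(U_s)_{0\le s<I_Y}$ is a family of representations with
\[
U_r\preceq U_s\quad(r<s),\qquad I(U_s;Y)=s .
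\]
We put $g(s):=I(U_s;H_1)$. Chains concern a single example. The possible functions $g$ depend only on $P$, and not on the dimension, the architecture or the prior.

The intuition is as follows. Moving from score $s$ to $s+ds$ requires $N(s)\,ds$ nats about $\theta$. Towards this cost, each label contributes $ds$ and each teacher output contributes $dg(s)$.

\begin{quote}
\textbf{Cross-modal Variational Principle:} the score of the distilled student maximizes, along some chain,
\begin{equation}\label{eq:phi}
\Phi(s)=a\,I(U_s;Y)+b\,I(U_s;H_1)-\int_0^sN(u)\,du .
\end{equation}
\end{quote}

In the split protocol, $\Phi$ is the label-only objective plus $\lambda n$ times the CCH gap $I(U_s;H_1)-I(U_s;Y)$. In the paired protocol, the added term is $nI(U_s;H_1\mid Y)$.

Let $S(\gamma,N;a,b)$ be the largest maximizer of $\Phi$. Since $\Phi$ need not be continuous, this means the largest limit point in $[0,I_Y]$ of a maximizing sequence.

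\begin{theorem}\label{thm:main}
For every model over $P$ and every $b\ge0$, there is a chain $\gamma$ such that
\[
\sigma(a,b)=S(\gamma,N;a,b)\qquad\text{for all }a\ge0,
\]
and $\Phi$ attains its maximum at this point. Moreover,
\begin{equation}\label{eq:saved}
N(s)-N_b(s)=\frac{d}{ds}\bigl[b\,I(U_s;H_1)\bigr]\qquad\text{for }\sigma(0,b)<s<I_Y .
\end{equation}
\end{theorem}

By \eqref{eq:saved}, the number of labels saved per teacher output is the slope of teacher information against label information. The next theorem shows that there is no further constraint.

\begin{theorem}\label{thm:converse}
Let $\gamma$ be any chain and let $N:[0,I_Y)\to[0,\infty]$ be nondecreasing. There are models over $P$, with scores $\sigma_m$, and scales $n_m\to\infty$ such that
\[
\sigma_m(n_ma,n_mb)\longrightarrow S(\gamma,N;a,b)
\]
for every $b\ge0$ and every $a>0$ at which $S(\gamma,N;\cdot,b)$ is continuous. At all $a,b\ge0$, the limit superior is at most $S(\gamma,N;a,b)$. The same statements hold with deterministic sample sizes $n_ma+o(n_m)$ and $n_mb+o(n_m)$.
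\end{theorem}

At $b=0$, the limit is $\sup\{s:N(s)\le a\}$, with $\sup\emptyset=0$. These models therefore have the prescribed label-only curve in the limit. Every model satisfies
\begin{equation}\label{eq:range}
\Psi_P(N;a,b):=\inf_\gamma S(\gamma,N;a,b)\ \le\ \sigma(a,b)\ \le\ \sup_\gamma S(\gamma,N;a,b),
\end{equation}
and both bounds are sharp in the sense of Theorem~\ref{thm:converse}. The value $\Psi_P$ can thus be used to rank teachers by what they guarantee.

This guarantee does not rely on having a correct prior. Suppose that $X_2$ has a known law $\mu$ on a finite set, and that $Y$ and $H_1$ take values in fixed sets of size at most $K$. A \emph{task} $Q$ is any law of $(X_2,H_1,Y)$ with input marginal $\mu$. A learner that outputs the predictor $q$ has score $\Ent_Q(Y)+\E\log q(Y\mid X_2)$. For a label-only learner $\cA$, let $N_{\cA,Q}(s)$ be the least sample size at which its score on $Q$ is at least $s$, or $\infty$ if there is none. Define $\Psi_Q$ by taking $Z=X_2$, with $\Psi_Q=0$ if $I_Q(X_2;Y)=0$.

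\begin{theorem}\label{thm:any}
For $\delta\in(0,1)$ and $K\ge2$, there is $n_0(\delta,K)$ with the following property. Let $n\ge n_0$, let $0\le a,b\le n$ be integers, and let $\mu$ and $\cA$ be arbitrary. There is a learner $\cB$, using $a+\lceil\delta n\rceil$ labels and $b+\lceil\delta n\rceil$ teacher outputs, whose score on \emph{every} task $Q$ is at least
\[
\Psi_Q\bigl(N_{\cA,Q}(\cdot+\delta);a,b\bigr)-\delta .
\]
\end{theorem}

For example, $\cA$ may be gradient descent on a misspecified network. The threshold $n_0$ does not depend on the size of the input set, and $\cB$ is told nothing about the teacher. It comes from a minimax argument and need not be efficient. Up to the perturbations by $\delta$, the guarantee is optimal (Appendix~\ref{app:converse}).

We now return to the CCH. For $0\le r<s<I_Y$, define
\begin{equation}\label{eq:kappa}
\kappa(r,s):=\inf\left\{\frac{I(H_1;H_2\mid U)}{I(H_2;Y\mid U)}\ :\ U\preceq H_2,\ I(U;Y)\le r,\ I(H_2;Y)=s\right\},
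\end{equation}
where $U$ and $H_2$ range over representations.

\begin{corollary}[Conditional CCH]\label{cor:cch}
Write $\kappa=\kappa(r,s)$.
\begin{enumerate}
\item[(i)] In every model with $\sigma(n,0)\ge s$, the inequality $a+\kappa b>n$ implies $\sigma(a,b)>r$.
\item[(ii)] If $a+\kappa b<1$, there are models and scales with $\sigma_m(n_m,0)\to s$ and $\limsup_m\sigma_m(n_ma,n_mb)\le r$.
\end{enumerate}
\end{corollary}

In the split protocol, the threshold is $\kappa=1$ for every $\lambda>0$. Condition \eqref{eq:cch} tests only constant $U$. The sharp condition asks the same inequality to survive conditioning on whatever the student may have learned so far.

For small $\lambda$, there is also an exact criterion that involves only undistilled students.

\begin{proposition}\label{prop:small}
In any model, let $H_2=(X_2,D(n,0))$ and $G(n)=I(H_1;H_2)-I(H_2;Y)$, where $n>0$. Then
\[
\frac{d}{d\lambda}\,\sigma\bigl((1-\lambda)n,\lambda n\bigr)\Big|_{\lambda=0}=n\,G'(n).
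\]
\end{proposition}

The first-order effect is therefore decided by whether the CCH gap grows with the sample size. All results of this section are proved in Appendix~\ref{app:theory}.

\section{Examples}

We solve the optimization in two cases where neither channel is less noisy than the other. The proofs are in Appendix~\ref{app:examples}.

\subsection{Shared and private features}\label{sec:shared}

Let $Z=(Z_c,Z_p,Z_t)$ have independent finite components with positive entropies $h_c,h_p,h_t$. Let $Y=(Z_c,Z_p)$ and $H_1=(Z_c,Z_t)$. The teacher misses $Z_p$ and reports the irrelevant feature $Z_t$.

\begin{proposition}\label{prop:shared}
Let $0\le r<h_c$, let $N$ be finite and nondecreasing with $N(r)>0$, and put
\[
b^*=\inf_{r+h_p<s<h_c+h_p}\ \frac{\int_r^sN(u)\,du}{s-r-h_p}.
\]
If $b>b^*$, every model with label complexity $N$ has $\sigma(0,b)>r$. If $b<b^*$, then $\Psi_P(N;0,b)\le r$.
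\end{proposition}

The critical number of teacher outputs depends on the label-only curve above $r$ and on the missing entropy $h_p$. It does not depend on $h_t$, although increasing $h_t$ makes the gap $I(H_1;Z)-I(Z;Y)$ arbitrarily large.

\subsection{A teacher that always satisfies the CCH}

Here information is in bits, $h$ is the binary entropy, and $p*e=p(1-e)+e(1-p)$. Let $Z$ be a uniform bit. With probability $q$ the label equals $Z$, and otherwise it is a neutral class. The teacher reports whether the label is neutral, together with a copy of $Z$ flipped independently with probability $p\in(0,1/2)$.

\begin{proposition}\label{prop:binary}
If $0<q<1-h(p)$, then \eqref{eq:cch} holds for every representation $H_2$ with $I(H_2;Y)>0$. For $e\in(0,1/2]$ and $r=q(1-h(e))$,
\begin{equation}\label{eq:binary}
\lim_{s\uparrow I_Y}\kappa(r,s)=\frac{h(p*e)-h(p)}{q\,h(e)} .
\end{equation}
\end{proposition}

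Take $p=0.1$, $q=0.5$ and $e=0.2$. Then $1-h(p)\approx0.531>q$, and the teacher is the stronger modality, since $I(H_1;Y)>1>I_Y$. However, \eqref{eq:binary} is approximately $0.991$, and $r/I_Y\approx0.278$. By Corollary~\ref{cor:cch}, for each $\lambda\in(0,1]$ there is a model in which $n$ labels give a score above $0.99\,I_Y$, while the split protocol gives less than $0.28\,I_Y$ under any training objective. Such harm cannot occur for an optimal student in the paired protocol, because it may ignore the teacher.

The same formula gives a positive result. As $e\to0$, it is of order $1/\log(1/e)$. If $n$ labels bring the score sufficiently close to $I_Y$, then order $n\log(1/e)$ teacher outputs suffice to exceed $(1-h(e))I_Y$, and some models need that many.

\section{Conclusion}

Under logarithmic loss and a known input distribution, the two mutual informations of the CCH characterize the possible effects of optimal distillation. They must be evaluated along a chain of representations and weighed against the label-only learning curve. This gives sharp bounds across all architectures and a corrected, conditional criterion.

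The chain in Theorem~\ref{thm:main} depends on $b$, so we do not describe the joint behavior at several positive teacher budgets. We also leave open the corresponding questions for classification accuracy, for efficient learners, and for the minimizer of \eqref{eq:kd}.

\section*{Reproducibility Statement}
The paper contains no experiments. Its numerical values follow from $h(0.1)\approx0.46900$, $h(0.2)\approx0.72193$ and $h(0.26)\approx0.82675$.

\begin{thebibliography}{99}\small
\bibitem[Barbier et al.(2019)]{barbier} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane, and L.~Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{PNAS}, 116, 2019.
\bibitem[Bokov et al.(2026)]{bokov} V.~Bokov, S.~Schmitt, V.~Dunjko, and H.~Wang. Quantifying the value of privileged information using a PAC-Bayesian approach. arXiv:2609.12891, 2026.
\bibitem[Bustin and Shamai(2013)]{bustin} R.~Bustin and S.~Shamai. MMSE of ``bad'' codes. \emph{IEEE Trans. Inf. Theory}, 59, 2013.
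\bibitem[Chen et al.(2022)]{chen} H.-B.~Chen, J.-C.~Mourrat, and J.~Xia. Statistical inference of finite-rank tensors. \emph{Annales Henri Lebesgue}, 5, 2022.
\bibitem[Cover(1972)]{cover} T.~Cover. Broadcast channels. \emph{IEEE Trans. Inf. Theory}, 18, 1972.
\bibitem[Csisz\'ar and K\"orner(2011)]{ck} I.~Csisz\'ar and J.~K\"orner. \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}. Cambridge University Press, second edition, 2011.
\bibitem[Derrida(1985)]{derrida} B.~Derrida. A generalization of the random energy model which includes correlations between energies. \emph{J. Physique Lettres}, 46, 1985.
\bibitem[Gorle and Weissman(2026)]{gorle} A.~Gorle and T.~Weissman. Information, estimation, and prediction for discrete memoryless channels via Poissonization. arXiv:2610.27737, 2026.
\bibitem[Gupta et al.(2016)]{gupta} S.~Gupta, J.~Hoffman, and J.~Malik. Cross modal distillation for supervision transfer. \emph{CVPR}, 2016.
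\bibitem[Haussler and Opper(1997)]{haussler} D.~Haussler and M.~Opper. Mutual information, metric entropy and cumulative relative entropy risk. \emph{Ann. Statist.}, 25, 1997.
\bibitem[Hinton et al.(2015)]{hinton} G.~Hinton, O.~Vinyals, and J.~Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.
\bibitem[Jo and Um(2026)]{jo} D.~U.~Jo and D.~Um. Whether to distill across modalities: An exact gain identity and a decision rule. arXiv:2612.33771, 2026.
\bibitem[Kireeva and Mourrat(2023)]{kireeva} A.~Kireeva and J.-C.~Mourrat. Breakdown of a concavity property of mutual information for non-Gaussian channels. arXiv:2304.05129, 2023.
\bibitem[K\"orner and Marton(1977)]{km} J.~K\"orner and K.~Marton. Comparison of two noisy channels. In \emph{Topics in Information Theory}. North-Holland, 1977.
\bibitem[Lopez-Paz et al.(2016)]{lopez} D.~Lopez-Paz, L.~Bottou, B.~Sch\"olkopf, and V.~Vapnik. Unifying distillation and privileged information. \emph{ICLR}, 2016.
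\bibitem[Makur and Polyanskiy(2018)]{makur} A.~Makur and Y.~Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. \emph{IEEE Trans. Inf. Theory}, 64, 2018.
\bibitem[Menon et al.(2021)]{menon} A.~Menon, A.~Rawat, S.~Reddi, S.~Kim, and S.~Kumar. A statistical perspective on distillation. \emph{ICML}, 2021.
\bibitem[Merhav(2009)]{merhav} N.~Merhav. The generalized random energy model and its application to the statistical physics of ensembles of hierarchical codes. \emph{IEEE Trans. Inf. Theory}, 55, 2009.
\bibitem[Vapnik and Vashist(2009)]{vapnik} V.~Vapnik and A.~Vashist. A new learning paradigm: Learning using privileged information. \emph{Neural Networks}, 22, 2009.
\bibitem[Whitney et al.(2020)]{whitney} W.~Whitney, M.~J.~Song, D.~Brandfonbrener, J.~Altosaar, and K.~Cho. Evaluating representations by the complexity of learning low-loss predictors. arXiv:2009.07368, 2020.
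\bibitem[Wyner and Ziv(1973)]{wz} A.~Wyner and J.~Ziv. A theorem on the entropy of certain binary sequences and applications, I. \emph{IEEE Trans. Inf. Theory}, 19, 1973.
\bibitem[Xie et al.(2025)]{xie} R.~Xie, Y.~Xu, and G.~Sanguinetti. Information-theoretic criteria for knowledge distillation in multimodal learning. arXiv:2510.13182, 2025.
\bibitem[Xue et al.(2023)]{xue} Z.~Xue, Z.~Gao, S.~Ren, and H.~Zhao. The modality focusing hypothesis: Towards understanding crossmodal knowledge distillation. \emph{ICLR}, 2023.
\end{thebibliography}

\appendix
\section{Theoretical analysis}\label{app:theory}

\subsection{Preliminaries and proof of Proposition~\ref{prop:small}}

Let $D_{k,l}$ consist of exactly $k$ labelled and $l$ teacher-annotated examples. Put
\[
\sigma_{k,l}=I(X_2,D_{k,l};Y)\le I_Y,\qquad \tau_{k,l}=I(X_2,D_{k,l};H_1)\le I_T .
\]
Both are nondecreasing in each index. Let $F_{k,l}$ be the KL divergence of the law of $D_{k,l}$ from the law under which all inputs and annotations are independent with the same marginals. The chain rule gives
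\[
F_{0,0}=0,\qquad F_{k+1,l}-F_{k,l}=\sigma_{k,l},\qquad F_{k,l+1}-F_{k,l}=\tau_{k,l}.
\]
Let the two kinds of examples arrive as independent unit-rate Poisson processes. We take $D(a,b)$ to be their histories up to times $a$ and $b$, including arrival times, so that the training sets are nested. Then $\sigma(a,b)$ is the Poisson average of $\sigma_{k,l}$. Define $\tau(a,b)$ and $F(a,b)$ by the same averaging. Termwise differentiation shows that these functions are smooth and that
\begin{equation}\label{eq:grad}
\partial_aF=\sigma,\qquad\partial_bF=\tau .
\end{equation}
In particular, $\partial_b\sigma-\partial_a\sigma=\partial_a(\tau-\sigma)$. Evaluating at $(n,0)$ proves Proposition~\ref{prop:small}.

\begin{lemma}\label{lem:strict}
For every $\beta\ge0$, the function $\sigma(\cdot,\beta)$ is strictly increasing and tends to $I_Y$.
\end{lemma}
\begin{proof}
By the law of large numbers, $D_{\infty,0}$ almost surely determines the law of $(X_2,Y)$ given $\theta$. The test pair is therefore independent of $\theta$ given $D_{\infty,0}$. Hence
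\[
I(X_2,D_{\infty,0};Y)=I(X_2,D_{\infty,0},\theta;Y)=I_Y .
\]
Mutual information is continuous along increasing $\sigma$-fields, so $\sigma_{k,0}\uparrow I_Y$. This gives the limit. Since $\sigma_{0,0}<I_Y$, some increment $\sigma_{k+1,0}-\sigma_{k,0}$ is positive. For $a>0$, the derivative $\partial_a\sigma(a,\beta)$ is an average of nonnegative increments that gives this one positive weight.
\end{proof}

\begin{lemma}\label{lem:deriv}
For any chain and any nondecreasing $N\ge0$, the function $f(a,b)=\sup_s\Phi(s)$ is convex in $a$, with right derivative $S(\gamma,N;a,b)$.
\end{lemma}
\begin{proof}
It is a supremum of affine functions. Replace $\Phi$ by its upper semicontinuous envelope on $[0,I_Y]$, whose maximizers are the limit points of maximizing sequences. For $t>0$, the quotient $(f(a+t,b)-f(a,b))/t$ is at least every maximizer at $a$ and at most every maximizer at $a+t$. As $t\downarrow0$, limit points of the latter are maximizers at $a$.
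\end{proof}

\begin{lemma}\label{lem:interp}
Let $V_0\preceq\dots\preceq V_J$ be representations such that $r_j=I(V_j;Y)$ is strictly increasing and $r_J<I_Y$. There is a chain with $g(r_j)=I(V_j;H_1)$ for which $g$ is affine on each $[r_j,r_{j+1}]$.
\end{lemma}
\begin{proof}
Append $(V_J,Z)$ to the sequence, and prepend a constant if $r_0>0$. Let $\omega$ be an independent uniform variable on $(0,1)$. For $s=(1-t)r_j+tr_{j+1}$ with $t\in[0,1)$, let $U_s=(\omega,V_{j+1})$ if $\omega<t$, and $U_s=(\omega,V_j)$ otherwise.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

For $s\in[0,I_Y)$, take the Legendre transform in the number of labels:
\[
C_\beta(s):=\max_{a\ge0}\,\{as-F(a,\beta)\}.
\]
By \eqref{eq:grad} and Lemma~\ref{lem:strict}, the unique maximizer is $N_\beta(s)\le N(s)<\infty$. The maximizer is unique and locally bounded and $F$ is smooth, so the envelope theorem gives
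\[
\partial_sC_\beta(s)=N_\beta(s),\qquad\partial_\beta C_\beta(s)=-\tau(N_\beta(s),\beta),
\]
and these derivatives are continuous. Since $C_0(0)=0$,
\begin{equation}\label{eq:legendre}
C_0(s)=\int_0^sN(u)\,du,\qquad C_0(s)-C_b(s)=\int_0^b\tau(N_\beta(s),\beta)\,d\beta .
\end{equation}

We now construct the chain. Put $s_0=\sigma(0,0)$. For each $\beta$, consider a student that first receives teacher outputs up to time $\beta$ and then receives labels. Stop it at the last moment at which its score equals $s\ge s_0$. Its budget at that moment is
\[
p(s,\beta)=\begin{cases}
(N_\beta(s),\beta),& s\ge\sigma(0,\beta),\\
\bigl(0,\max\{\beta':\sigma(0,\beta')\le s\}\bigr),& s<\sigma(0,\beta).
\end{cases}
\]
By continuity, $\sigma(p(s,\beta))=s$. Both coordinates of $p(s,\beta)$ are nondecreasing in $s$, and $p(s,\beta)\le(N_\beta(s),\beta)$ coordinatewise.

Let $B$ be uniform on $[0,b]$, with $B=0$ if $b=0$, and let $\omega$ be uniform on $(0,1)$. Take them independent of each other and of everything else. For $s\ge s_0$, set
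\[
U_s=\bigl(\omega,B,X_2,D(p(s,B))\bigr).
\]
For $s<s_0$, let $U_s$ reveal $\omega$, and also $X_2$ when $\omega<s/s_0$.

The test pair $(H_1,Y)$ depends on these variables only through $Z$, so each $U_s$ is a representation. Monotonicity of $p$ makes the family nested. Conditioning on $(\omega,B)$ gives $I(U_s;Y)=s$. Thus $(U_s)$ is a chain.

For $s\ge s_0$, we have $b\,g(s)=\int_0^b\tau(p(s,\beta))\,d\beta$. For $s<s_0$, we have $g(s)\le\tau(0,0)$. Monotonicity of $\tau$ and \eqref{eq:legendre} now give
\begin{equation}\label{eq:key}
b\,g(s)\le C_0(s)-C_b(s),\qquad\text{with equality if }s\ge\sigma(0,b).
\end{equation}
Consequently, for every $a\ge0$ and every $s$,
\[
\Phi(s)=as+b\,g(s)-C_0(s)\ \le\ as-C_b(s)\ \le\ F(a,b).
\]
At $s=\sigma(a,b)$, the first inequality is an equality by \eqref{eq:key}, and the second because $N_b(s)=a$. Hence this point maximizes $\Phi$, and $\sup\Phi=F(a,b)$ for all $a$. Lemma~\ref{lem:deriv} and \eqref{eq:grad} identify it as the largest maximizer. Differentiating the equality in \eqref{eq:key} gives \eqref{eq:saved}. \qed

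\subsection{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

We use feature-selection problems in which the true feature is hidden among decoys arranged in a tree.

\begin{lemma}\label{lem:tree}
Let $V_0\preceq\dots\preceq V_d$ be representations, where $V_0$ is constant and $Z$ is a function of $V_d$. Let $0=c_0<c_1<\dots<c_d$. There are models over $P$, indexed by $n$, such that for all $a,b\ge0$,
\[
\frac1nF^{(n)}(na,nb)\longrightarrow\max_{0\le j\le d}\{aI(V_j;Y)+bI(V_j;H_1)-c_j\}.
\]
\end{lemma}
\begin{proof}
Take a tree of depth $d$ in which each vertex at depth $j-1$ has $\lceil e^{n(c_j-c_{j-1})}\rceil\ge2$ children. The number $M_j$ of vertices at depth $j$ satisfies $n^{-1}\log M_j\to c_j$.

The input $X_2=(\xi_v)_v$ has one coordinate per vertex. The root carries $V_0$. Given the values up to depth $j-1$, the values at depth $j$ are independent, each drawn from the law of $V_j$ given that $V_{j-1}$ equals the parent's value. Let $\theta$ be a uniform leaf, and compute $Z$ from $\xi_\theta$. Along each path, the values have the law of $(V_0,\dots,V_d)$. Thus $(Z,H_1,Y)$ has law $P$ for every $\theta$.

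Equality $I(X_2;Y)=I_Y$ would force all leaves to induce the same conditional label law. Leaves below different children of the root are independent, so this law would be constant, contradicting $I_Y>0$. We therefore have a model over $P$.

For an annotation $O\in\{Y,H_1\}$, let $\rho^O_d(o\mid\xi)$ be its density given $V_d=\xi$, relative to its marginal law. Put $\rho^O_j(o\mid\xi)=\E[\rho^O_d(o\mid V_d)\mid V_j=\xi]$. Since the mutual informations are finite, these densities exist, and $\log\rho_j^O(O\mid V_j)$ is integrable with mean $I(V_j;O)$.

Take $k=\lfloor na\rfloor$ labels and $l=\lfloor nb\rfloor$ teacher outputs, and write $o_i$ for the $i$th annotation. For a vertex $v$ at depth $j$, put $L_v=\prod_i\rho_j(o_i\mid\xi_{i,v})$, using the appropriate density for each example. Then
\[
F^{(n)}_{k,l}=\E\log\Bigl(M_d^{-1}\sum_{v\text{ a leaf}}L_v\Bigr).
\]
Let $\theta_j$ be the ancestor of $\theta$ at depth $j$, and let $W_j=\log(L_{\theta_j}/M_j)$. By the law of large numbers, $W_j/n$ converges in $L^1$ to $aI(V_j;Y)+bI(V_j;H_1)-c_j$.

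For a lower bound, discard all input coordinates except those at depth $j$. Data processing gives
\[
F^{(n)}_{k,l}\ge\E\log\Bigl(M_j^{-1}\sum_{v\text{ at depth }j}L_v\Bigr)\ge\E W_j .
\]
For an upper bound, condition on $\theta$, the values along its path, and the annotations. A leaf $v$ whose last common ancestor with $\theta$ is $\theta_j$ has $L_v$ of conditional mean $L_{\theta_j}$. Such leaves form a fraction at most $1/M_j$ of all leaves. By Jensen's inequality,
\[
F^{(n)}_{k,l}\le\E\log\sum_je^{W_j}\le\E\max_jW_j+\log(d+1).
\]
The two bounds give the stated limit for $F^{(n)}_{k,l}/n$. Its unnormalized increments are bounded by $I_Y$ and $I_T$, so Poisson averaging changes $F^{(n)}_{k,l}$ by $O(\sqrt n)$.
\end{proof}

Now fix $\gamma$ and $N$, and put $C(s)=\int_0^sN$. Enumerate a countable dense subset of
\[
\{(s,g(s),C(s)):C(s)<\infty\}\subset\mathbb R^3,
\]
starting with $s=0$. Let $s_1<\dots<s_J$, with $J\le m$, be the levels of its first $m$ points. Apply Lemma~\ref{lem:tree} with
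\[
V_j=U_{s_j},\quad c_j=C(s_j)+j/m^2\quad(1\le j\le J),\qquad V_{J+1}=(V_J,Z),\quad c_{J+1}=c_J+m .
\]
As $m\to\infty$, the maximum over $1\le j\le J$ tends to $f(a,b)=\sup\Phi$. The term $j=0$ equals $0\le\Phi(0)$, and the last term tends to $-\infty$.

All the normalized functions have common Lipschitz constants, so both limits are locally uniform. We can therefore choose $n_m\to\infty$ such that the $m$th model satisfies $F_m(n_ma,n_mb)/n_m\to f(a,b)$ for all $a,b$.

These functions are convex in $a$, with derivatives $\sigma_m(n_ma,n_mb)$. By difference quotients, the limit superior of the derivatives is at most $\partial_a^+f$. For $a>0$, their limit inferior is at least $\partial_a^-f$. Lemma~\ref{lem:deriv} gives the claim. The same argument applies to deterministic sizes, since $F_{k,l}$ is convex in $k$ and has the same normalized limit. \qed

\paragraph{Optimality in Theorem~\ref{thm:any}}
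Suppose that $Z$, $Y$ and $H_1$ are finite. For $j\le J$, replace $V_j$ by the tuple of sufficiently fine finite quantizations of $V_1,\dots,V_j$. This preserves nesting, changes each information by at most $1/m$, and makes the input set finite. Each leaf is then a task with law $P$ for $(Z,H_1,Y)$, and its functional $\Psi_Q$ equals $\Psi_P$.

By symmetry, the label-only posterior predictor $\cA$ has the same learning curve on every leaf. In the limit, this is the curve prescribed by $N$. No learner beats the Bayes score on every leaf. Choosing $\gamma$ nearly minimizing, every learner therefore has some task on which its limiting score exceeds $\Psi_P(N;a,b)$ by at most an arbitrarily small amount.

\subsection{Proof of Theorem~\ref{thm:any}}

Put $R=8(2\log K+1)/\delta$. Let $\varepsilon\le\delta/32$ be sufficiently small in terms of $\delta$ and $K$. Constants in $O(\varepsilon n)$ depend only on $\delta$ and $K$. All $o(1)$ terms are uniform over $\mu,\cA,a,b$ and priors. Abbreviate $N_Q=N_{\cA,Q}$ and $\psi_Q=\Psi_Q(N_Q(\cdot+\delta);a,b)$.

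\paragraph{Step 1: grouping the tasks}
All quantities in the theorem depend only on the two marginal channels. We may therefore take $H_1$ and $Y$ to be independent given $X_2$. The variable
\[
Z_Q=\bigl(Q(Y=\cdot\mid X_2),\,Q(H_1=\cdot\mid X_2)\bigr)
\]
is then sufficient, and lies in a fixed product of two simplices.

Given a representation $U$, the conditional laws of $Y$ and $H_1$ are the two components of $\E[Z_Q\mid U]$. Entropy is uniformly continuous on the simplex. Hence there is $\eta>0$ with the following property. If two such variables are coupled with $\E\|Z-Z'\|_1\le\eta$, their label entropies differ by at most $\varepsilon$. So do the label and teacher informations that they assign to any jointly defined $U$.

By compactness, the laws on the product of simplices can be partitioned into finitely many sets of Wasserstein-1 diameter at most $\eta$. Put two tasks in the same \emph{cell} if their laws of $Z_Q$ lie in the same set and they have the same values
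\[
\min\{N_Q(i\varepsilon),\lfloor Rn\rfloor+1\},\qquad i=0,1,\dots,\lceil(\log K)/\varepsilon\rceil .
\]
The logarithm of the number of cells is $o(n)$.

\paragraph{Step 2: a prior on one cell}
Consider a finitely supported prior on one cell. Let $\theta$ be the task and $Z=Z_\theta$. Put $a'=a+\delta n/4$ and $s^*=\sigma(a',b)$. We claim that every $Q$ in the support satisfies
\begin{equation}\label{eq:cell}
\psi_Q\le s^*+\delta/4 .
\end{equation}
Mixing couplings shows that the laws of $Z$ and $Z_Q$ are within $\eta$. Write $I=I(Z;Y)$ and $I_Q=I_Q(X_2;Y)$, so that $|I-I_Q|\le\varepsilon$. If $s^*>I-3\varepsilon$, then \eqref{eq:cell} follows from $\psi_Q\le I_Q$. Otherwise the prior defines a model as in Section~\ref{sec:main}. Let $N$ be its label complexity, and let $(U_s)$ and $g$ be given by Theorem~\ref{thm:main}.

We first compare the two learning curves. For large $n$ and $u\ge0$,
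\begin{equation}\label{eq:compare}
N_Q(u+2\varepsilon)\le Rn\quad\Longrightarrow\quad N(u)\le N_Q(u+2\varepsilon)+\varepsilon n .
\end{equation}
To see this, choose $i\varepsilon\in[u+\varepsilon,u+2\varepsilon]$. The number $k=N_Q(i\varepsilon)\le Rn$ is common to the cell. With $k$ labels, $\cA$ thus scores at least $u+\varepsilon$ on every task in the cell. Bayes optimality and concavity of entropy give $\sigma_{k,0}\ge u+\varepsilon$. By Chebyshev's inequality, a $\mathrm{Poisson}(k+\varepsilon n)$ variable is at least $k$ with probability $1-o(1)$. Hence $\sigma(k+\varepsilon n,0)\ge u$.

Next, use the coupling of $Z$ and $Z_Q$ to regard each $U_s$ as a representation for $Q$. Put $s_j=s^*+3\varepsilon j$ for $0\le j\le J$, where $J$ is maximal subject to $s_J\le I-3\varepsilon$. Let $r_j$ be the label information of $U_{s_j}$ under $Q$. Then $|r_j-s_j|\le\varepsilon$, the $r_j$ increase strictly, and $I_Q-8\varepsilon<r_J<I_Q$. Lemma~\ref{lem:interp} gives a chain for $Q$ with $|\tilde g(r_j)-g(s_j)|\le\varepsilon$. Its objective is
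\[
\tilde\Phi(r)=ar+b\,\tilde g(r)-\int_0^rN_Q(u+\delta)\,du .
\]
Fix $r\ge r_0+\delta/8$ with $\tilde\Phi(r)>-\infty$. There are two cases.

If $N_Q(r+\delta/2)>Rn$, then
\[
\tilde\Phi(r)-\tilde\Phi(r-\delta/8)\le2n\log K-Rn\delta/8=-n .
\]

If $N_Q(r+\delta/2)\le Rn$, then $r+\delta/2\le I_Q$, because no learner scores more than $I_Q$. So $r_{j-1}\le r<r_j$ for some $j$, and $|s_j-r|\le4\varepsilon$. Since $s^*$ maximizes \eqref{eq:phi} at $(a',b)$,
\[
b\,[\tilde g(r)-\tilde g(r_0)]\le b\,[g(s_j)-g(s^*)]+2\varepsilon n\le\int_{s^*}^{s_j}N(u)\,du-a'(s_j-s^*)+2\varepsilon n .
\]
For $u\le s_j$, we have $u+2\varepsilon\le r+\delta/2$. Thus \eqref{eq:compare} gives $N(u)\le\min\{N_Q(u+\delta),Rn\}+\varepsilon n$. Insert this bound and move the endpoints from $(s^*,s_j)$ to $(r_0,r)$, at a cost of $O(\varepsilon n)$. We obtain
\[
\tilde\Phi(r)-\tilde\Phi(r_0)\le(a-a')(r-r_0)+O(\varepsilon n)\le-\delta^2n/64
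\]
for small $\varepsilon$.

In both cases, $\tilde\Phi(r)$ is below its supremum by a fixed positive amount. The largest maximizer is therefore at most $r_0+\delta/8\le s^*+\delta/4$. This proves \eqref{eq:cell}.

\paragraph{Step 3: an arbitrary prior}
Take any finitely supported prior on tasks, and let $\Xi$ be the cell of the random task. Put
\[
k=a+\lceil\delta n/2\rceil,\qquad k'=a+\lceil\delta n\rceil,\qquad l=b+\lceil\delta n\rceil .
\]
Poisson counts of means $a'$ and $b$ are at most $k$ and $l$ with probability $1-o(1)$. Applying \eqref{eq:cell} in each cell gives
\[
\Ent(Y\mid X_2,D_{k,l},\Xi)\le\E[\Ent_Q(Y)-\psi_Q]+\delta/4+\varepsilon+o(1).
\]
By the chain rule,
\[
\sum_{i=k}^{k'-1}I(\Xi;Y\mid X_2,D_{i,l})\le\Ent(\Xi)=o(n),
\]
so one of these terms is $o(1)$. For that $i$,
\[
\Ent(Y\mid X_2,D_{k',l})\le\Ent(Y\mid X_2,D_{i,l})\le\Ent(Y\mid X_2,D_{k,l},\Xi)+o(1).
\]
For large $n$, the posterior predictor based on $D_{k',l}$ therefore has average score at least $\E\psi_Q-\delta/2$.

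\paragraph{Step 4: removing the prior}
Mix the predictor with the uniform distribution, giving the latter weight $\varepsilon$. This costs at most $-\log(1-\varepsilon)\le\delta/2$. The deterministic learners whose predicted probabilities are all at least $\varepsilon/K$ form a compact convex subset of a Euclidean space. On this set, the score on each task is continuous and concave.

By Step 3 and the minimax theorem, each finite set of tasks admits one learner with score at least $\psi_Q-\delta$ on all of them. Each of these requirements defines a closed set of learners. By compactness, one learner satisfies them for all tasks. \qed

\subsection{Proof of Corollary~\ref{cor:cch}}

For $U\preceq H_2$, the chain rule gives $I(H_1;H_2\mid U)=I(H_1;H_2)-I(H_1;U)$, and likewise for $Y$.

(i) Suppose that $s^*=\sigma(a,b)\le r$, and take the chain of Theorem~\ref{thm:main}. The pair $(U_{s^*},U_s)$ is admissible in \eqref{eq:kappa}, and $N\le n$ on $[0,s]$. Hence
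\[
\Phi(s)-\Phi(s^*)\ge(a+\kappa b-n)(s-s^*)>0,
\]
which contradicts maximality.

(ii) Choose an admissible pair $(U,H_2)$ with ratio $\kappa'$, and a number $\nu$, such that $a+\kappa'b<\nu<1$. Extend the pair to a chain by Lemma~\ref{lem:interp}. Let $N=\nu$ on $[0,s]$ and $N=\infty$ beyond $s$. At $b=0$, the maximizer is $s$ for all label budgets above $\nu$. At $(a,b)$, the objective is affine with negative slope on $[I(U;Y),s]$ and equals $-\infty$ afterwards. Its largest maximizer is thus at most $r$. Now apply Theorem~\ref{thm:converse}. \qed

\section{Details for the examples}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:shared}]
Every representation satisfies
\[
I(U;Y)=I(U;Z_c)+I(U;Z_p\mid Z_c),\qquad I(U;H_1)=I(U;Z_c)+I(U;Z_t\mid Z_c).
\]
Each term is nondecreasing along a chain, and $0\le I(U;Z_p\mid Z_c)\le h_p$. Hence $g(s)-g(s')\ge s-s'-h_p$ for $s'<s$.

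Suppose that $s^*=\sigma(0,b)\le r$. For $s>r$, comparing $\Phi$ at $s^*$ and at $s^*+s-r$ gives
\[
b(s-r-h_p)\le\int_{s^*}^{s^*+s-r}N\le\int_r^sN .
\]
Therefore $b\le b^*$.

Conversely, build a chain by revealing components with increasing probabilities, using a common uniform variable. First raise the probability of revealing $Z_c$ to $r/h_c$. Then raise that of $Z_p$ to one. Finally raise that of $Z_c$ towards one. For $s\ge r$, this gives $g(s)-g(r)=(s-r-h_p)_+$. If $a=0$ and $b<b^*$, then
\[
\Phi(s)-\Phi(r)\le-(1-b/b^*)\int_r^sN\le-(1-b/b^*)\,N(r)\,(s-r).
\]
The largest maximizer is therefore at most $r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:binary}]
The neutral indicator is independent of $Z$ and of the flip, so it does not affect the informations below. Mrs.\ Gerber's lemma \citep{wz} states that
\[
m(u)=h\bigl(p*h^{-1}(u)\bigr)-h(p)
\]
is convex on $[0,1]$, where $h^{-1}$ takes values in $[0,1/2]$. Also $m(0)=0$ and $m(1)=1-h(p)$.

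The quantity $I(Z;H_1\mid U)$ is the average of $m$ at the posterior entropy of $Z$. With $u=\Ent(Z\mid U)$, convexity gives
\[
m(u)\le I(Z;H_1\mid U)\le(1-h(p))\,u,\qquad\text{while}\qquad I(Z;Y\mid U)=qu .
\]
Thus $I(U;H_1)\ge(1-h(p))(1-u)$ and $I(U;Y)=q(1-u)$, which proves the first claim.

For an admissible pair in \eqref{eq:kappa}, we have $u\ge h(e)$ and $v:=\Ent(Z\mid H_2)=1-s/q$. The numerator is nonnegative and at least $m(u)-v$. The denominator is $q(u-v)\le qu$. Since $m(u)/u$ is nondecreasing,
\[
\kappa(r,s)\ge\frac{m(h(e))-v}{q\,h(e)} .
\]
For the other direction, let $U$ be $Z$ flipped with probability $e$. Let $H_2$ consist of $U$ and a copy of $Z$ erased independently with probability $v/h(e)$. This pair gives
\[
\kappa(r,s)\le\frac{m(h(e))}{q\,(h(e)-v)} .
\]
As $s\uparrow I_Y=q$, we have $v\to0$, and \eqref{eq:binary} follows.
\end{proof}

\end{document}
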